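# A Counting Proof of the Sample Complexity Bound for Phase-Wise Elimination of Safe and Unsafe Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that labels regions as safe or unsafe from binary observations and stops visiting a region once it is labeled. Raghavan and Johansson bound the number of samples required in terms of mixing times and time-averaged stationary occupancies. We prove their bound from Hoeffding's inequality and a deterministic double count. The proof uses no concentration inequality for Markov chains and none of their spectral gap, uniform mixing, or burn-in assumptions. When elimination is not delayed, it also removes the mixing time from the bound. Their printed labeling rule acts after a single observation, which makes the literal theorem vacuous. We therefore state the two conventions on elimination that their argument uses, and show that the theorem is false without either one.

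**Keywords:** Safe Exploration, Adaptive Elimination, Sample Complexity, Double Counting

## 1. Introduction

An autonomous system in a new environment must learn which regions it can trust. Raghavan and Johansson (2024) model this task by attaching an unknown Bernoulli parameter to each region. Their later paper (Raghavan and Johansson, 2026), abbreviated RJ below, lets the agent follow a Markov chain whose kernel changes whenever a region is eliminated. Its main result, Theorem 5, bounds the time needed to label every region. The proof, which is the only one we know, applies a Bernstein inequality for β-mixing sequences, estimates covariances across phases, and compares the visits to each region with its stationary occupancy.

Concentration of visit counts has been studied for homogeneous chains by Chung et al. (2012) and Paulin (2015). Without the chain, the labeling task is a thresholding bandit problem (Locatelli et al., 2016). Elimination algorithms for bandits are usually analyzed by adding up the samples spent on each arm (Even-Dar et al., 2006), and the same accounting appears in safe exploration (Murali et al., 2026). Estimates from a random number of samples are controlled by exponential supermartingales (Ville, 1939; Hoeffding, 1963; Howard et al., 2020). Proposition 3 below is this standard argument.

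Our observation is that visit counts need not concentrate at all. The bound of RJ is a maximum over regions, and the stationary masses in each phase sum to one. These two facts reduce the comparison between time and occupancy to a familiar inequality for completion times on a single machine (Queyranne, 1993; Goemans et al., 2002). The reduction is the contribution of this paper. It holds on every trajectory.

Section 2 gives the model and the statement to be proved. Section 3 checks the elimination conventions for a concrete algorithm. Section 4 contains the proof, followed by a comparison and three counterexamples. Section 5 concludes.

## 2. Problem Formulation

Subsection 2.1 fixes the notation. Subsection 2.2 makes the claim of RJ precise.

### 2.1. Model

The regions are represented by centers $1,\dots,m$ with parameters $p_\ell\in(0,1)\setminus\{\tfrac12\}$. At time $t\ge1$ the agent visits an active center $X_t$ and observes $Y_t$. Given the past and $X_t$, the observation is Bernoulli with mean $p_{X_t}$. Write

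$$N_{n,\ell}=\sum_{t\le n}\mathbf 1\{X_t=\ell\},\qquad S_{n,\ell}=\sum_{t\le n}\mathbf 1\{X_t=\ell\}Y_t,\qquad \widehat p_{n,\ell}=\frac{S_{n,\ell}}{N_{n,\ell}}.$$

Fix $\varepsilon_s\in(0,\tfrac14)$ and $\delta\in(0,1)$, and set

$$\beta_\ell=\min\Big\{\big|p_\ell-\tfrac12\big|,\frac{\varepsilon_s}{2}\Big\},\qquad \Lambda=\log\frac{2m}{\delta},\qquad r_\ell=\Big\lceil\frac{\Lambda}{2\beta_\ell^2}\Big\rceil\le\frac{\Lambda}{\beta_\ell^2}.$$

An estimate is *accurate* if $|\widehat p_{n,\ell}-p_\ell|<\beta_\ell$. An eliminated center is labeled `SAFE` if its estimate exceeds $\frac12$ and `UNSAFE` otherwise, so an accurate estimate gives the correct label.

**Definition 1** *Eliminations divide the run into at most $m$ phases. Phase $k$ has active set $\mathcal I^{(k)}$, lasts $L^{(k)}\ge1$ steps, and ends when at least one center is eliminated. Its policy may depend on the past. It induces an irreducible aperiodic chain with mixing time $\tau^{(k)}\ge1$ and stationary distribution $\mu^{(k)}$ on $\mathcal I^{(k)}$. The elimination time, average occupancy, and largest mixing time of center $\ell$ are*

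$$T_\ell=\sum_{k:\,\ell\in\mathcal I^{(k)}}L^{(k)},\qquad \bar\mu_\ell=\frac1{T_\ell}\sum_{k:\,\ell\in\mathcal I^{(k)}}\mu^{(k)}_\ell L^{(k)},\qquad \tau^{(\ell)}_{\max}=\max_{k:\,\ell\in\mathcal I^{(k)}}\tau^{(k)}.$$

*The run uses $T=\max_\ell T_\ell$ samples in total.*

### 2.2. Problem Description

RJ assume (A1) a uniform spectral gap, (A2) uniformly bounded mixing times, and (A3) the burn-in condition $L^{(k)}\gtrsim\tau^{(k)}\log(m/\delta)$. Their Theorem 5 asserts that, with probability at least $1-\delta$, every center is correctly labeled within a constant multiple of

$$B=\max_{\ell}\ \frac{\tau^{(\ell)}_{\max}}{\bar\mu_\ell}\cdot\frac{1}{\beta_\ell^2}\log\frac{2m}{\delta}\tag{1}$$

samples. Like $T$, the quantity $B$ is computed from the realized run.

The timing of eliminations needs care. The printed rule of RJ eliminates a center as soon as $\widehat p_{n,\ell}(1-\widehat p_{n,\ell})<\varepsilon_s$. This product is zero after one observation. Every phase then has length one, (A3) fails for small $\delta$, and each label is a single coin toss.

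Their proof proceeds differently. It takes the sample count at elimination to be of order $\tau^{(\ell)}_{\max}\Lambda/\beta_\ell^2$, and it treats an accurate estimate as sufficient for labeling. The following conventions cover this usage and leave room for the burn-in of (A3). Let $C\ge1$ be a constant.

* **(E1) Not too early.** No center $\ell$ is eliminated with fewer than $r_\ell$ samples.
* **(E2) Not too late.** Outside the first $b^{(k)}$ steps of each phase $k$, the agent does not sample a center $\ell$ that already has at least $q_\ell$ samples and an accurate estimate. The quotas $q_\ell$ and burn-in lengths $b^{(k)}$ are integers, possibly random, with
$$r_\ell\le q_\ell\le C\tau^{(\ell)}_{\max}\Lambda/\beta_\ell^2,\qquad 0\le b^{(k)}\le C\tau^{(k)}\Lambda .$$

These conventions concern only when centers are removed, and place no restriction on the kernels. Section 4 shows that neither can be dropped, even under (A1)–(A3).

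**Problem 1** *Under (E1) and (E2), show that with probability at least $1-\delta$ all labels are correct and $T\lesssim B$.*

## 3. Algorithm

The conventions are met by adding a minimum sample count to the test of RJ. The policies below are arbitrary, and may be their optimized policies.

**Algorithm 1** (Phase-wise elimination). While an active center remains:

1. At the start of phase $k$, choose a policy and an integer $0\le b^{(k)}\le C\tau^{(k)}\Lambda$.
2. Take one sample and update the estimates.
3. If the phase has lasted at least $b^{(k)}$ steps, label and eliminate every active center with $N_{n,\ell}\ge r_\ell$ and $\widehat p_{n,\ell}(1-\widehat p_{n,\ell})<\varepsilon_s$.
4. If a center was eliminated, start a new phase. Otherwise return to step 2.

**Proposition 2** *Algorithm 1 satisfies (E1) and (E2), with $q_\ell=r_\ell$, whenever accurate estimates pass the variance test. This is the case if $p_\ell(1-p_\ell)\le\varepsilon_s/2$ for all $\ell$. If the variance test is omitted, the conventions hold for all parameters.*

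**Proof** Step 3 enforces (E1). A step outside the burn-in is either the first of the run or directly follows a round of tests. That round removes every center with at least $r_\ell$ samples and an accurate estimate, which gives (E2). Finally, $x(1-x)$ is 1-Lipschitz on $[0,1]$. If $p_\ell(1-p_\ell)\le\varepsilon_s/2$, an accurate estimate therefore has $\widehat p_{n,\ell}(1-\widehat p_{n,\ell})<\varepsilon_s/2+\beta_\ell\le\varepsilon_s$. ■

When $p_\ell(1-p_\ell)\le\varepsilon_s/2$, we have $(p_\ell-\frac12)^2>\frac18$. Hence $\beta_\ell=\varepsilon_s/2$, and the agent can compute $r_\ell$.

## 4. Analysis

The proof has one probabilistic step and one counting step. The only external result is Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists n: M_n\ge x)\le 1/x$ for every $x>0$.

**Proposition 3** *Under any sampling rule, with probability at least $1-\delta$, the estimate $\widehat p_{n,\ell}$ is accurate for all $n$ and $\ell$ with $N_{n,\ell}\ge r_\ell$.*

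**Proof** For $Y\sim\mathrm{Bernoulli}(p)$, let $\psi(\lambda)=\log\mathbb E\,e^{\lambda(Y-p)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''\le\frac14$ because $\psi''$ is the variance of a tilted Bernoulli law. Thus $\psi(\lambda)\le\lambda^2/8$. Conditioning on the past and $X_n$ shows that

$$M_n=\exp\Big(\lambda\,(S_{n,\ell}-p_\ell N_{n,\ell})-\frac{\lambda^2}{8}N_{n,\ell}\Big),$$

held constant after the run ends, is a supermartingale with $M_0=1$. Take $\lambda=\pm4\beta_\ell$. If $N_{n,\ell}\ge r_\ell$ and $\pm(\widehat p_{n,\ell}-p_\ell)\ge\beta_\ell$, then $M_n\ge\exp(2\beta_\ell^2r_\ell)\ge2m/\delta$. By Ville's inequality, the probability that this ever happens is at most $\delta/(2m)$. Sum over the two signs and the $m$ centers. ■

**Lemma 4** *In a finite run, charge each time $t\in\{1,\dots,T\}$ to some center that is active at time $t$. If center $\ell$ receives $a_\ell$ charges, then*

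$$T<2\max_\ell\frac{a_\ell}{\bar\mu_\ell}.$$

**Proof** Each $\mu^{(k)}$ sums to one, so

$$\sum_\ell\bar\mu_\ell T_\ell=\sum_kL^{(k)}\sum_{\ell\in\mathcal I^{(k)}}\mu^{(k)}_\ell=T.$$

A time $t$ charged to $\ell$ satisfies $t\le T_\ell$. With $R=\max_\ell a_\ell/\bar\mu_\ell$, it follows that

$$\frac{T^2}{2}<\sum_{t=1}^Tt\le\sum_\ell a_\ell T_\ell\le R\sum_\ell\bar\mu_\ell T_\ell=RT.\qquad■$$

**Theorem 5 (Sample complexity of phase-wise elimination)** *Assume (E1) and (E2), and let $b_\ell$ be the burn-in length of the last phase in which $\ell$ is active. With probability at least $1-\delta$, the run terminates, every label is correct, and*

$$T<2\max_\ell\frac{q_\ell+b_\ell}{\bar\mu_\ell}\le4C\max_\ell\ \frac{\tau^{(\ell)}_{\max}}{\bar\mu_\ell}\cdot\frac1{\beta_\ell^2}\log\frac{2m}{\delta}.\tag{2}$$

**Proof** Work on the event of Proposition 3. By (E1), each label comes from an accurate estimate and is correct. By (E2), center $\ell$ is sampled at most $q_\ell$ times outside the burn-ins. There are at most $m$ burn-ins, each finite, so the run terminates.

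Charge the burn-in steps of each phase to one center eliminated at the end of that phase. Charge every other step to the center sampled. Then $a_\ell\le q_\ell+b_\ell$, and Lemma 4 gives the first inequality. The second holds because $q_\ell$ and $b_\ell$ are each at most $C\tau^{(\ell)}_{\max}\Lambda/\beta_\ell^2$. ■

This solves Problem 1. The same charges give Corollary 6 of RJ, without its condition on phase weights and for any choice of stationary distributions.

**Corollary 6** *On the same event,*

$$T\le\sum_\ell(q_\ell+b_\ell)\le2C\Big(\max_\ell\tau^{(\ell)}_{\max}\Big)\Big(\sum_\ell\frac1{\beta_\ell^2}\Big)\log\frac{2m}\delta .$$

**Proof** Every step is charged once, so $T=\sum_\ell a_\ell$. ■

Table 1 compares the two proofs. Its last row is the first inequality in (2) with $q_\ell=r_\ell$ and $b^{(k)}=0$.

| | RJ | This paper |
|---|---|---|
| Accuracy of estimates | Bernstein inequality for β-mixing sequences, with covariance bounds | Hoeffding supermartingale |
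| From samples to time | Markov chain concentration in every phase | Double count |
| (A1)–(A3) | Assumed | Not used |
| Bound without delays | $\lesssim\max_\ell\tau^{(\ell)}_{\max}\Lambda/(\bar\mu_\ell\beta_\ell^2)$ | $2\max_\ell\Lambda/(\bar\mu_\ell\beta_\ell^2)$ |

Table 1: Ingredients and conclusions of the two proofs.

The following examples explain the form of the statement and are not used in its proof. Each satisfies (A1)–(A3). We fix $\delta$ and a common parameter $p_\ell=p>\frac12$, and put $b=\lceil c\Lambda\rceil$ with the constant $c$ large enough for (A3).

*(E1) cannot be dropped.* Choose $p$ and $\delta$ with $p(1-p)\le\varepsilon_s/2$ and $\delta<1-p$. Sample uniformly from the active centers, and apply the printed test of RJ from step $b$ of each phase onward. Then (E2) holds. The first center visited has exactly one sample at step $b$ with probability $(1-1/m)^{b-1}$, which tends to one as $m\to\infty$. In that case it is eliminated, and its label is wrong with probability $1-p>\delta$.

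*(E2) cannot be dropped.* Let $m=2$ and let $H$ be a large integer. Sample independently from $(1-H^{-2},H^{-2})$ until center 1 has $H$ samples, and eliminate it. Then sample center 2 for $H$ steps and eliminate it. Here (E1) holds and both mixing times equal one. With probability at least $1-1/H$, center 2 is not visited in the first $H$ steps. On this event $T=2H$, while $\bar\mu_1,\bar\mu_2\ge\frac12$. Thus $B$ stays bounded as $H\to\infty$.

*Individual visit counts need not concentrate.* The proof in RJ passes through the estimate $N_{T_\ell,\ell}\gtrsim T_\ell\bar\mu_\ell$ for each center. This does not follow from (A1)–(A3) when phases end at data-dependent times. Let $\eta=m^{-2}$, and let phase $k\le m-2$ have active set $\{k,\dots,m\}$. From $k$, the agent moves to $m$. From anywhere else, and at the start, it moves to $k$ with probability $\eta$ and otherwise to a uniform center in $\{k+1,\dots,m-1\}$. This kernel has nonzero eigenvalues $1$ and $-\eta$, mixing time at most 2, and $\mu^{(k)}_m=\eta/(1+\eta)$.

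Eliminate $k$ at the first visit to it from step $b$ of phase $k$ onward, and remove the last two centers together with $m-2$. With probability at least $1-mb\eta\to1$, no phase $k$ visits $k$ before step $b$, so center $m$ is never sampled. Yet the phase lengths dominate independent geometric variables of mean $1/\eta$. Chebyshev's inequality gives $T_m\bar\mu_m\ge m/2$ with probability tending to one, which far exceeds $\tau^{(m)}_{\max}\Lambda/\beta_m^2$. Lemma 4 avoids this obstruction because it concerns only the maximum over centers, as (1) does.

## 5. Conclusion and Future Work

Once the timing of eliminations is specified, the bound of RJ follows from the accuracy of Bernoulli averages and the identity $\sum_\ell\bar\mu_\ell T_\ell=T$. Mixing times enter only through the quotas and burn-ins that the algorithm chooses. The reason is that every step in this model samples a center that is still active. A natural next question is what replaces Lemma 4 when the agent must cross labeled regions to reach unlabeled ones.

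## References

Kai-Min Chung, Henry Lam, Zhenming Liu, and Michael Mitzenmacher. Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified. arXiv:1201.0559, 2012.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Michel X. Goemans, Maurice Queyranne, Andreas S. Schulz, Martin Skutella, and Yaoguang Wang. Single machine scheduling with release dates. *SIAM Journal on Discrete Mathematics*, 15(2):165–192, 2002.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

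Andrea Locatelli, Maurilio Gutzeit, and Alexandra Carpentier. An optimal algorithm for the thresholding bandit problem. In *International Conference on Machine Learning*, 2016. arXiv:1605.08671.

Shreeram Murali, Shankar A. Deka, and Dominik Baumann. Computationally efficient safe exploration in reinforcement learning. arXiv:2609.22919, 2026.

Daniel Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015. arXiv:1212.2015.

Maurice Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285, 1993.

Aneesh Raghavan and Karl H. Johansson. An active parameter learning approach to the identification of safe regions. arXiv:2412.10627, 2024.

Aneesh Raghavan and Karl H. Johansson. Trajectory-level experimental design for fast safety parameter estimation of unknown environments by autonomous systems. In *Proceedings of the 8th Annual Learning for Dynamics and Control Conference*, PMLR 331:589–600, 2026.

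Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.
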